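\documentclass[12pt,onecolumn]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont,enumerate}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mlo}{\underline{m}}
\newcommand{\mhi}{\overline{m}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\title{\LARGE \bf When Irrationality Leaves Nash Equilibria Intact:\\
The Limits of Vanishing under S-Shaped Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the aggregative coordination game of Krishnan, Le Cadre and Bu\v si\'c, a strictly concave or strictly convex value function removes every interior expected-utility equilibrium at which some player bears risk. These authors suggest that the S-shaped value functions of prospect theory should still remove most equilibria. We determine how far this holds when expected outcomes are losses. If the noise has two states, almost all equilibria vanish at all but countably many of the prices that support interior equilibria. With four states, a suitable noise and smooth S-shaped value function preserve every equilibrium outside arbitrarily thin strips, at all admissible prices at once. Three states do not suffice for this. For the Tversky--Kahneman value function, with exponent $\alpha\in(0,1)$ and loss aversion $\lambda\ge1$, a suitable bounded continuous noise achieves the same if and only if $\lambda>1$. Some integrable noise leaves the \emph{entire} equilibrium set unchanged if and only if $\lambda\cos\pi\alpha<-1$, a condition met by Tversky and Kahneman's estimates. We give such a noise explicitly, and show that every such noise has finite moments exactly below the order $\frac2\pi\arg(1+\lambda e^{\ii\pi\alpha})$.
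\end{abstract}

\section{Introduction}

Prospect theory (PT) describes people as risk averse over gains, risk seeking over losses, and more sensitive to a loss than to a gain of the same size~\cite{KT79,TK92}. When such people replace the players of a game built on expected utility theory (EUT), one would like to know which predictions of the EUT game remain valid.

Krishnan, Le Cadre and Bu\v si\'c~\cite{KLB25} studied this question in an aggregative game that models an electricity market. At suitable prices, its EUT equilibria fill a piece of a hyperplane. A strictly concave value function removes every interior point of this set at which a player is exposed to risk, and so does a strictly convex one~\cite[Propositions 7 and 9]{KLB25}. This holds for every finite noise and for arbitrarily mild curvature. The value functions of PT, however, are S-shaped: convex on losses and concave on gains. In the discussion following their Proposition 9, the authors suggest that such functions also eliminate most EUT equilibria.

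We show that the vanishing results cannot be extended in this way. Risk seeking over losses can cancel aversion to risks that straddle the reference point, and the cancellation can be exact over a whole range of strategies and prices. For the standard value function with its standard parameters, there is a noise under which the PT game and the EUT game have the same best responses everywhere.

\textit{Literature Review}:
Existence of equilibria for loss averse and PT players is studied in \cite{Sha00,MR19}. The closest work is \cite{KLB25}. Its sequels \cite{KLB26,KMLB26} apply the value function only to an individual reward, which yields a potential game, and study learning algorithms. The second allows S-shaped functions, but its subject is convergence rather than the survival of EUT equilibria.

Each player in our game chooses from a location--scale family of prospects, as in~\cite{Mey87}. PT preferences over such families are studied for normal returns in \cite{LL04,And04}. In portfolio choice with power value functions, homogeneity can make all positions of one sign equally good when the reference point coincides with the riskless payoff~\cite{BG10,HZ11}. That indifference concerns one level of wealth. We need it on an interval of levels away from the reference point, since the price and the other players move the expected outcome.

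Our explicit noise is the classical kernel of M.~Riesz's mean value formula for the fractional Laplacian~\cite{Rie38,Lan72}. The action of this operator on one-sided powers is also known; see, e.g., \cite{BBC03}. To our knowledge, the connection with loss aversion and the results below are new.

\textit{Our Contributions}: All results assume that expected outcomes are losses, as they are for consumers whose bills exceed their benefits.
\begin{enumerate}
\item For every $\varepsilon>0$, we construct a smooth S-shaped value function and a four-valued noise that preserve every EUT equilibrium in which all players are at least $\varepsilon$ from their targets (Theorem~\ref{thm:four}). We also identify the finite noises for which vanishing does extend to all S-shaped functions. This shows that four values are needed (Theorem~\ref{thm:dich}).
\item For the Tversky--Kahneman function, some integrable noise preserves all EUT equilibria if and only if $\lambda\cos\pi\alpha<-1$. The noise we exhibit creates no new equilibria, and its heavy tail is unavoidable (Theorem~\ref{thm:all}).
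\item For the same function, bounded noises with a density achieve the conclusion of item~1 for every $\varepsilon$ if and only if $\lambda>1$ (Theorem~\ref{thm:bounded}). Finite noises cannot (Proposition~\ref{prop:finite}).
\end{enumerate}
In each construction the noise is matched to the value function. The results limit what a general vanishing theorem can say; we do not claim that preservation is typical.

\textit{Notation}:
We write $z_+=\max(z,0)$, $\mathds 1$ for an indicator, $\mathrm B$ for the Beta function and $\ii$ for the imaginary unit. Smooth means $C^\infty$. Positive constants $C$ may change from line to line.

\section{Overview of S-Shaped Value Functions}

A PT player values a random outcome $Z$ at $\E[v(Z)]$, with reference point $0$. As in the game of \cite{KLB25}, probabilities are not weighted, except in Corollary~\ref{cor:weight}.

\begin{defn}
A function $v:\R\to\R$ is \emph{S-shaped} if it is continuous and strictly increasing, $v(0)=0$, and it is $C^2$ on $\R\setminus\{0\}$ with $zv''(z)<0$ there.
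\end{defn}

Such a function is locally absolutely continuous and satisfies $|v(z)|\le C(1+|z|)$. The main example is the \emph{Tversky--Kahneman (TK) function}
\begin{equation}\label{eq:TK}
v(z)=z_+^{\alpha}-\lambda(-z)_+^{\alpha},\qquad 0<\alpha<1,\quad\lambda\ge1 .
\end{equation}
We attach to it the number
\begin{equation}\label{eq:beta}
\beta=\frac2\pi\arg\bigl(1+\lambda e^{\ii\pi\alpha}\bigr)\in[\alpha,2\alpha).
\end{equation}
Thus $\beta>\alpha$ if and only if $\lambda>1$, and $\beta>1$ if and only if $\lambda\cos\pi\alpha<-1$. From the definition,
\begin{equation}\label{eq:trig}
\cot\frac{\pi\beta}2=\frac{1+\lambda\cos\pi\alpha}{\lambda\sin\pi\alpha},
\qquad
\lambda\sin\Bigl(\pi\alpha-\frac{\pi\beta}2\Bigr)=\sin\frac{\pi\beta}2 .
\end{equation}
The estimates $\alpha=0.88$ and $\lambda=2.25$ of \cite{TK92} give $\lambda\cos\pi\alpha\approx-2.09$ and $\beta\approx1.587$.

\section{Game Theoretic Framework}

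We use the outcomes of \cite{KLB25}. There are $N\ge2$ players. Player $i$ chooses $x_i$ from a compact interval $\mathcal X_i$ whose interior contains her target $y_i$. Put $\mathcal X=\prod_i\mathcal X_i$ and $d_i=x_i-y_i$. A coordinator chooses a price vector $\p$ from a compact set $\mathcal P\subset\R^N$, and player $i$ receives
$$
J_i(\x,\p,\xi)=-\frac{a_i}{N^2}\Bigl(\sum_{j=1}^Nd_j\Bigr)^2+b_i-p_ix_i+d_i\xi ,
\qquad a_i>0,\ b_i\ge0 .
$$
The random charge is $\xi=\overline\xi+\eta$, where $\overline\xi>0$. The \emph{noise} $\eta$ is always integrable, has mean zero, and is not almost surely zero. The charge may take negative values. We call the noise \emph{finite} if it takes finitely many values $\eta_1<\dots<\eta_M$, with probabilities $q_k>0$. This is the case considered in \cite{KLB25}. All equilibria are in pure strategies.

\subsection{The EUT Game Model}

The utilities of the EUT game are the expected outcomes
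$$
\overline J_i(\x,\p)=b_i-\overline\xi y_i-(p_i-\overline\xi)x_i-\frac{a_i}{N^2}\Bigl(\sum_{j=1}^Nd_j\Bigr)^2 ,
$$
and $X^*(\p)$ is its set of Nash equilibria. Interior equilibria occur only at the prices $\p(\kappa)=(\overline\xi+a_i\kappa)_{i=1}^N$, $\kappa\in\R$ \cite[Lemma 1]{KLB25}. We assume that $\p(\kappa)\in\mathcal P$ for all $\kappa$ near $0$. Let
$$
H(\kappa)=\Bigl\{\x\in\mathcal X:\sum_{j=1}^Nd_j=-\frac{N^2\kappa}2\Bigr\},
$$
and let $\mathcal K$ be the set of $\kappa$ such that $\p(\kappa)\in\mathcal P$ and $H(\kappa)$ meets the interior of $\mathcal X$. For $\x\in H(\kappa)$, substitution gives
\begin{align}
\overline J_i(x_i+h,\x_{-i},\p(\kappa))&=\overline J_i(\x,\p(\kappa))-a_ih^2/N^2,\label{eq:dev}\\
\overline J_i(\x,\p(\kappa))&=c_i(\kappa)-a_i\kappa d_i,\label{eq:mean}
\end{align}
where $c_i(\kappa)=b_i-\overline\xi y_i-a_iy_i\kappa-a_iN^2\kappa^2/4$. For $\kappa\in\mathcal K$ we have $X^*(\p(\kappa))=H(\kappa)$. Indeed, \eqref{eq:dev} gives one inclusion, and off $H(\kappa)$ some player gains by moving $\sum_jd_j$ towards $-N^2\kappa/2$.

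\begin{defn}
The data $(N,(a_i,b_i,y_i)_i,\overline\xi,\mathcal X,\mathcal P)$ form a \emph{loss market} if $\overline J_i<0$ on $\mathcal X\times\mathcal P$ for all $i$.
\end{defn}

This condition does not involve the noise, and realized outcomes may still be gains. In a loss market, we fix positive constants $\mlo,\mhi,D$ such that
$$
-\mhi\le\overline J_i\le-\mlo\quad\text{and}\quad|d_i|\le D\qquad\text{on }\mathcal X\times\mathcal P,\text{ for all }i .
$$

\subsection{The PT Game Model}

All players use the same S-shaped function $v$. Since $J_i=\overline J_i+d_i\eta$, the PT utilities are
$$
\widetilde J_i=g(\overline J_i,d_i),\qquad g(m,d)=\E[v(m+d\eta)] .
$$
They are continuous, so the set $\widetilde X^*(\p)$ of Nash equilibria of the PT game is closed. A point of $X^*(\p)$ is \emph{preserved} if it lies in $\widetilde X^*(\p)$. For $\kappa\in\mathcal K$, the fraction of equilibria preserved is
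$$
\sigma(\kappa)=\frac{\operatorname{vol}_{N-1}\bigl(H(\kappa)\cap\widetilde X^*(\p(\kappa))\bigr)}{\operatorname{vol}_{N-1}H(\kappa)} .
$$
We read the suggestion of \cite{KLB25} as saying that $\sigma$ is small.

\begin{defn}
The pair $(v,\eta)$ is \emph{$\varepsilon$-preserving} if, for every $\p\in\mathcal P$, every $\x\in X^*(\p)$ with $\min_i|d_i|\ge\varepsilon$ is preserved.
\end{defn}

The strips $|d_i|<\varepsilon$ meet $H(\kappa)$ in a set of volume $O(\varepsilon)$. Hence, on any compact subset of $\mathcal K$, an $\varepsilon$-preserving pair satisfies
\begin{equation}\label{eq:frac}
\sigma(\kappa)\ge1-C\varepsilon ,
\end{equation}
where $C$ depends only on the market and the subset.

The next two lemmas relate preservation to indifference to the exposure $d$. The first accounts for all deviations, which matters because the PT game need not be concave.

\begin{lem}\label{lem:suff}
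In a loss market, suppose that $W$ is increasing on $[-\mhi,-\mlo]$, and that $g(m,d)\le W(m)$ for all $m$ in this interval and $|d|\le D$, with equality when $|d|\ge\varepsilon$. Then $(v,\eta)$ is $\varepsilon$-preserving.
\end{lem}
\begin{proof}
Let $\x\in X^*(\p)$ have $\min_i|d_i|\ge\varepsilon$, and let $\x'$ be a deviation of player $i$. Then
$\widetilde J_i(\x',\p)\le W(\overline J_i(\x',\p))\le W(\overline J_i(\x,\p))=\widetilde J_i(\x,\p)$.
\end{proof}

\begin{lem}\label{lem:nec}
In a loss market, let $w=b_1-\overline\xi y_1$, so that $w<0$. Let $I$ be an open interval such that, for each $d\in I$, some point of $H(0)$ with $d_1=d$ is preserved at the price $\p(0)$. Then $g(w,\cdot)$ is constant on $I$.
\end{lem}
\begin{proof}
Put $G=g(w,\cdot)$, $c=a_1/N^2$ and $\omega_h(t)=G(t)-g(w-ch^2,t)\ge0$. If $t,t+h\in I$, then \eqref{eq:dev} and \eqref{eq:mean} give $g(w-ch^2,t+h)\le G(t)$ and $g(w-ch^2,t)\le G(t+h)$. Hence
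$$
|G(t+h)-G(t)|\le\omega_h(t)+\omega_h(t+h).
$$
By Tonelli's theorem,
$$
\int_{-D}^D\omega_h(t)\dd t=\int_{w-ch^2}^{w}\E\Bigl[\int_{-D}^Dv'(m+t\eta)\dd t\Bigr]\dd m .
$$
The innermost integral equals $D[v(m+u)-v(m-u)]/u$ with $u=D|\eta|$, or $2Dv'(m)$ if $u=0$. This is bounded uniformly in $u\ge0$ and $m\in[w-1,w]$, because $v$ is $C^2$ on losses and grows at most linearly. So $\int_{-D}^D\omega_h=O(h^2)$. For $t_1<t_2$ in $I$, continuity of $G$ now gives
$$
G(t_2)-G(t_1)=\lim_{h\downarrow0}\frac1h\int_{t_1}^{t_2}\bigl(G(t+h)-G(t)\bigr)\dd t=0 .
$$
\end{proof}

\section{Finite Noise: Preservation and Vanishing of Equilibria}

We begin with a counterexample that uses the finite noise of \cite{KLB25}.

\begin{thm}\label{thm:four}
For every loss market and every $\varepsilon>0$, there are a smooth S-shaped function $v$ and a symmetric noise $\eta$ with four values such that $(v,\eta)$ is $\varepsilon$-preserving.
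\end{thm}
\begin{proof}
We make $v$ equal to one cubic near the expected outcomes and to another cubic far from them, with opposite second derivatives. Small and large shocks will then have opposite effects.

Put $z_0=-2\mhi$, $\ell=\mlo/(2D)$ and $I_0=[-\mhi-\mlo/2,-\mlo/2]\subset(z_0,0)$. There is a smooth function $u$ such that
\begin{enumerate}[(a)]
\item $zu(z)<0$ for $z\ne0$;
\item $u(z)=z-z_0$ on $I_0$;
\item $u(z)\ge z_0-z$ everywhere, with equality outside a bounded set.
\end{enumerate}
To obtain it, use a partition of unity to glue $z_0-z$ on $\R\setminus[z_0,0]$, $z-z_0$ on $(z_0,0)$, and $-z$ on $(z_0-1,1)\setminus I_0$. Each piece satisfies the inequalities in (a) and (c) on its domain.

By (c), $\omega(z)=u(z)-(z_0-z)$ is nonnegative and compactly supported. Let $\Omega''=\omega$, and for $T>0$ define
$$
\Delta(z)=\Omega(z)-\tfrac12\Omega(z+T)-\tfrac12\Omega(z-T).
$$
Since $\Omega$ is convex, $\Delta\le0$. Since $\Omega$ is affine near $+\infty$ and near $-\infty$, there is $R$ such that $\Delta(z)=0$ for $|z|\ge R$. Consider
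$$
u_1(z)=z_0-z+\Delta''(z)=u(z)-\tfrac12\omega(z+T)-\tfrac12\omega(z-T).
$$
For large $T$, the two translates of $\omega$ are supported away from $I_0$, in the region where $|u|>\max\omega$. Fix such a $T$. Then $u_1$ satisfies (a) and (b).

Choose $L>\ell$ with $L\varepsilon\ge R+\mhi$, and put $Z=\mhi+LD$, so that $I_0\subset[-Z,Z]$. Let $\rho$ be smooth and positive, equal to $1$ on $[-Z,Z]$, and such that $\rho u_1$ is integrable. Define $v$ by $v''=\rho u_1$, $v(0)=0$ and $v'(0)=A$. For large $A$, the function $v$ is S-shaped and $P=v-\Delta$ is increasing. Moreover, $v''(z)=z-z_0$ on $I_0$, and $P''(z)=z_0-z$ on $[-Z,Z]$.

Let $\theta=\ell^2/(\ell^2+L^2)$. Let $\eta$ take each of the values $\pm\ell$ with probability $(1-\theta)/2$, and each of $\pm L$ with probability $\theta/2$. Take $m\in[-\mhi,-\mlo]$ and $|d|\le D$. Then $m\pm\ell d\in I_0$ and $m\pm Ld\in[-Z,Z]$. A cubic $f$ satisfies $\frac12[f(m+t)+f(m-t)]=f(m)+\frac12f''(m)t^2$, so
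\begin{align*}
g(m,d)={}&(1-\theta)\bigl[v(m)+\tfrac12(m-z_0)\ell^2d^2\bigr]+\theta\bigl[P(m)-\tfrac12(m-z_0)L^2d^2\bigr]\\
&+\tfrac\theta2\bigl[\Delta(m+Ld)+\Delta(m-Ld)\bigr].
\end{align*}
The terms in $d^2$ cancel, since $(1-\theta)\ell^2=\theta L^2$. The last bracket is nonpositive, and is zero when $|d|\ge\varepsilon$. Lemma~\ref{lem:suff} applies with $W=(1-\theta)v+\theta P$.
\end{proof}

To see what cannot be improved, we use the first order condition. Let the noise be finite, and let $\x\in H(\kappa)$ be preserved and interior to $\mathcal X$. If no outcome of player $i$ is zero, then \eqref{eq:dev} gives
\begin{equation}\label{eq:foc}
F(\overline J_i,d_i)=0,\qquad\text{where}\quad F(m,d)=\sum_{k=1}^Mq_k\eta_kv'(m+d\eta_k).
\end{equation}
If $d\ne0$ and all the outcomes $m+d\eta_k$ are negative, then
\begin{equation}\label{eq:convex}
d\,F(m,d)=\sum_{k=1}^Mq_k\,d\eta_k\,[v'(m+d\eta_k)-v'(m)]>0 ,
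\end{equation}
which is the argument of \cite[Proposition 9]{KLB25}. Interior equilibria with $0<|d_i|<\mlo/\max_k|\eta_k|$ therefore vanish, so Theorem~\ref{thm:four} fails for $\varepsilon=0$.

The next result says which finite noises force almost all equilibria to vanish.

\begin{thm}\label{thm:dich}
Let $\eta$ be a finite noise.
\begin{enumerate}[(i)]
\item If $\eta$ has exactly one positive value, then in every loss market and for every S-shaped $v$, we have $\sigma(\kappa)=0$ for all but countably many negative $\kappa\in\mathcal K$.
\item If $\eta$ has at least two positive values, there are a loss market and a smooth S-shaped $v$ for which $\sigma>0$ on an open interval of negative $\kappa$.
\end{enumerate}
The same statements hold for negative values of $\eta$ and positive $\kappa$.
\end{thm}
\begin{proof}
(i) Fix a player $i$ and $d>0$. For $m<-d\eta_M$, we have $F(m,d)>0$ by \eqref{eq:convex}. For $-d\eta_M<m<0$, the outcome in state $M$ is a gain, while the other states have $\eta_k\le0$ and give losses. Hence
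$$
\partial_mF(m,d)=\sum_kq_k\eta_kv''(m+d\eta_k)<0
$$
on this interval. Allowing also for $m=-d\eta_M$, at most two values of $\overline J_i$ are possible at a preserved interior point with $d_i=d$. As \eqref{eq:mean} is quadratic in $\kappa$, at most four values of $\kappa$ are possible.

Let $Z_{i,\kappa}\subset(0,D]$ be the set of positive values of $d_i$ at preserved interior points of $H(\kappa)$. It is a countable union of compact sets. Each $d$ lies in at most four of the sets $Z_{i,\kappa}$, so the Lebesgue measures of any finitely many of them sum to at most $4D$. Thus, outside a countable set of $\kappa$, the sets $Z_{1,\kappa},\dots,Z_{N,\kappa}$ are all null. If $\kappa<0$, every point of $H(\kappa)$ has some $d_i>0$. Since $N\ge2$, confining one coordinate to a null set defines a null subset of $H(\kappa)$; this also covers the boundary of $\mathcal X$. Hence $\sigma(\kappa)=0$.

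(ii) Choose $m_0\in(-\eta_M,-\eta_{M-1})$ and put $z_k=m_0+\eta_k$. Then $m_0<0$ and $z_1<\dots<z_{M-1}<0<z_M$. The equation
$$
\sum_{k<M}q_k\eta_k(\eta_M-\eta_k)s_k=0
$$
has coefficients of both signs, so it has a solution with all $s_k>0$. Define $s_M<0$ by $\sum_{k\le M}q_k\eta_k^2s_k=0$. Adding the two equations gives $\sum_{k\le M}q_k\eta_ks_k=0$.

Take a smooth integrable $u$ with $zu(z)<0$ for $z\ne0$ and $u=s_k$ near each $z_k$. Let $v''=u$, $v(0)=0$ and $v'(0)=A$. The function $F$ does not depend on $A$, and both its partial derivatives vanish near $(m_0,1)$. Its constant value there is
$$
F(m_0,1)=\int_{z_1}^{z_M}u(z)\Theta(z)\dd z,\qquad\Theta(z)=\sum_{k:\,z_k>z}q_k\eta_k ,
$$
and $\Theta>0$ on $(z_1,z_M)$. We make this value zero by adding to $u$ a positive bump in $(z_1,0)$ or a negative bump in $(0,z_M)$, supported away from the $z_k$. Now $F=0$ on a neighbourhood of $(m_0,1)$.

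Let $N=2$, $a_i=a$, $b_i=0$, $\overline\xi=1$, $y_i=-m_0$, $\mathcal X_i=[y_i-2,y_i+2]$ and $\mathcal P=\{\p(\kappa):|\kappa|\le2\}$. As $a\to0$, $\overline J_i\to m_0$ uniformly. For small $a$, this is therefore a loss market in which $F(\overline J_i,d_i)=0$ whenever $d_i$ is near $1$. Fix such an $a$. The parameter $A$ contributes $A\overline J_i$ to $\widetilde J_i$, and $\partial^2\overline J_i/\partial x_i^2=-a/2$. So for large $A$, the function $v$ is S-shaped and $\widetilde J_i$ is concave in $x_i$ on $\mathcal X\times\mathcal P$. Then \eqref{eq:foc} is sufficient for equilibrium, and all points of $H(\kappa)$ with $(d_1,d_2)$ near $(1,1)$ are preserved. Thus $\sigma(\kappa)>0$ for $\kappa$ near $-1$.

The last statement follows by the same arguments with $(d,\eta)$ replaced by $(-d,-\eta)$.
\end{proof}

With two states, as in the simulations of \cite{KLB25}, part (i) applies on both sides of $\kappa=0$ and confirms the suggestion made there, for loss markets. With three states it applies on at least one side. By \eqref{eq:frac}, no noise with fewer than four values is $\varepsilon$-preserving once $\varepsilon$ is small.

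\section{Tversky--Kahneman Players: Two Thresholds}

The value function in Theorem~\ref{thm:four} was built for the purpose. In this section $v$ is the TK function \eqref{eq:TK}, and only the noise may be chosen. Finite noises are then of no use.

\begin{prop}\label{prop:finite}
For the TK function and a finite noise, $\sigma(\kappa)=0$ whenever $c_1(\kappa)\ne0$, and hence for all but at most two $\kappa\in\mathcal K$.
\end{prop}
\begin{proof}
Put $c=c_1(\kappa)$ and $e_k=\eta_k-a_1\kappa$. By \eqref{eq:mean}, the outcomes of player $1$ on $H(\kappa)$ are $c+e_kd_1$. On each interval of $d_1$ where none of them vanishes, \eqref{eq:foc} reads $\sum_kA_k|c+e_kd_1|^{\alpha-1}=0$, with constants $A_k$ that are not all zero. If this held identically, repeated differentiation would give
$$
\sum_kA_k|c+e_kd_1|^{\alpha-1}\Bigl(\frac{e_k}{c+e_kd_1}\Bigr)^j=0,\qquad j=0,\dots,M-1 .
$$
The numbers in parentheses are distinct because $c\ne0$, so this contradicts the invertibility of a Vandermonde matrix. By analyticity, preserved points have only countably many values of $d_1$.
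\end{proof}

\subsection{A Mean Value Identity}

For $\lambda>1$, let $\zeta$ have the Riesz density
\begin{equation}\label{eq:riesz}
f_\beta(t)=\frac{\sin(\pi\beta/2)}{\pi}\,\frac{\mathds 1_{\{|t|>1\}}}{|t|\,(t^2-1)^{\beta/2}} .
\end{equation}
Equivalently, $\zeta$ is symmetric and $\zeta^{-2}$ has the Beta$(\beta/2,1-\beta/2)$ law. In particular,
\begin{equation}\label{eq:moments}
\E|\zeta|^s=\frac{\Gamma((\beta-s)/2)}{\Gamma(\beta/2)\,\Gamma(1-s/2)},\qquad0\le s<\beta .
\end{equation}

\begin{lem}\label{lem:mvp}
If $\lambda>1$, $m<0$ and $|d|\le|m|$, then $\E[v(m+d\zeta)]=v(m)$.
\end{lem}
\begin{proof}
By homogeneity and symmetry, we may take $m=-1$ and $d=-r$ with $0<r\le1$. With principal branches,
$$
h(z)=(1+rz)^\alpha(1-z^2)^{-\beta/2}
$$
is holomorphic off the real half-lines $|t|\ge1$, and $h(\bar z)=\overline{h(z)}$. It is $O(|z|^{\alpha-\beta})$ at infinity, with $\alpha<\beta$, and its singularities at $\pm1$ have order at most $\beta/2<1$. Deforming the contour in Cauchy's formula onto the half-lines gives
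$$
1=h(0)=\frac1\pi\int_{|t|>1}\frac{\operatorname{Im}h(t+\ii0)}{t}\dd t .
$$
The argument of $h(t+\ii0)$ is $\pi\beta/2$ for $t>1$, is $-\pi\beta/2$ for $-1/r<t<-1$, and is $\pi\alpha-\pi\beta/2$ for $t<-1/r$. By the second identity in \eqref{eq:trig},
$$
1=\int_\R\Bigl[(1+rt)_+^\alpha-\frac1\lambda(-1-rt)_+^\alpha\Bigr]f_\beta(t)\dd t=-\frac1\lambda\E[v(-1-r\zeta)] .
$$
Since $v(-1)=-\lambda$, this is the claim.
\end{proof}

To handle other noises, define for $u,r\ge0$
$$
\varphi(u)=\lambda+\tfrac12\bigl[v(-1+u)+v(-1-u)\bigr],\qquad\psi(r)=\E[\varphi(r|\eta|)] .
$$
By homogeneity, every noise satisfies
\begin{equation}\label{eq:gpsi}
\tfrac12\bigl[g(m,d)+g(m,-d)\bigr]=|m|^\alpha\bigl(\psi(|d|/|m|)-\lambda\bigr),\qquad m<0 .
\end{equation}
Directly from \eqref{eq:TK}, we have $\varphi<\lambda$, and
\begin{equation}\label{eq:phibound}
|u^j\varphi^{(j)}(u)|\le C\min(u^2,u^\alpha)
\end{equation}
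holds for $j=0$ and all $u$, and for $j\le3$ and $u\notin[\frac12,2]$. We write $\hat f(s)=\int_0^\infty f(u)u^{-1-s}\dd u$ for the Mellin transform.

\begin{lem}\label{lem:mellin}
On the strip $\alpha<\operatorname{Re}s<2$,
\begin{equation}\label{eq:Phi}
\hat\varphi(s)=\frac{\lambda\sin\pi\alpha}2\,\mathrm B(1+\alpha,s-\alpha)\Bigl(\cot\frac{\pi\beta}2-\cot\frac{\pi s}2\Bigr).
\end{equation}
A point $s$ of the strip is a zero of $\hat\varphi$ if and only if $s=\beta$, and $\hat\varphi(s)\to\infty$ as $s\uparrow2$.
\end{lem}
\begin{proof}
By \eqref{eq:phibound}, $\hat\varphi$ is holomorphic on the strip, so it suffices to take real $s\in(\alpha,1)$. We have
$$
2\varphi(u)=(u-1)_+^\alpha+\lambda\bigl[1-(1-u)_+^\alpha\bigr]+\lambda\bigl[1-(1+u)^\alpha\bigr].
$$
The first term has transform $G=\mathrm B(1+\alpha,s-\alpha)$. By integration by parts and the reflection formula for $\Gamma$, the two brackets have transforms
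$$
\frac\alpha s\mathrm B(\alpha,1-s)=G\,\frac{\sin\pi(s-\alpha)}{\sin\pi s},
\qquad
-\frac\alpha s\mathrm B(1-s,s-\alpha)=-G\,\frac{\sin\pi\alpha}{\sin\pi s}.
$$
Their sum is $G\,[\cos\pi\alpha-\sin\pi\alpha\cot(\pi s/2)]$, and \eqref{eq:trig} gives \eqref{eq:Phi}. The Beta factor has no zeros for $\operatorname{Re}s>\alpha$, and the remaining claims follow.
\end{proof}

For $\lambda>1$, the equation $\hat\varphi(\beta)=0$ says that the fractional Laplacian of order $\beta$ annihilates $v$ on losses. Lemma~\ref{lem:mvp} is the corresponding instance of Riesz's mean value formula.

\subsection{Preservation of All Equilibria}

\begin{thm}\label{thm:all}
For the TK function and any loss market, the following are equivalent.
\begin{enumerate}[(a)]
\item $\lambda\cos\pi\alpha<-1$.
\item For some noise, $\widetilde J_i=v(\overline J_i)$ on $\mathcal X\times\mathcal P$ for all $i$.
\item For some noise, $\widetilde X^*(\p)=X^*(\p)$ for all $\p\in\mathcal P$.
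\item For some noise, all points of $H(0)$ close to $\y$ are preserved at the price $\p(0)$.
\end{enumerate}
Under (a), the noise $\eta=\ell\zeta$ satisfies (b)--(d) for every $0<\ell\le\mlo/D$. For any noise as in (d) and any $s>0$, we have $\E|\eta|^s<\infty$ if and only if $s<\beta$.
\end{thm}
\begin{proof}
Under (a), we have $\lambda>1$ and $\beta>1$, so $\ell\zeta$ is integrable with mean zero. Since $\ell|d_i|\le\mlo\le|\overline J_i|$, Lemma~\ref{lem:mvp} gives (b). As $v$ is strictly increasing, (b) implies that the two games have the same best responses, which gives (c). Clearly (c) implies (d).

Assume (d). By Lemma~\ref{lem:nec}, $g(w,d)=v(w)$ for small $|d|$. By \eqref{eq:gpsi}, $\psi$ vanishes near $0$. Also $|\psi(r)|\le Cr^\alpha$ by \eqref{eq:phibound}. Hence $\hat\psi$ is holomorphic on the whole half-plane $\operatorname{Re}s>\alpha$. Let $s^*=\sup\{s:\E|\eta|^s<\infty\}\ge1$. Fubini's theorem gives
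\begin{equation}\label{eq:factor}
\hat\psi(s)=\hat\varphi(s)\,\E|\eta|^s,\qquad\alpha<\operatorname{Re}s<\min(s^*,2).
\end{equation}
If $s^*\ge2$, then Lemma~\ref{lem:mellin} forces $\E|\eta|^s\to0$ as $s\uparrow2$, and so $\eta=0$ almost surely. Therefore $1\le s^*<2$.

We now use Landau's theorem: if the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, then it has no holomorphic extension to a neighbourhood of that real point~\cite[Chapter II, \S5]{Wid41}. Apply it to $\log|\eta|$ on the event $|\eta|>1$. The complementary event contributes a function holomorphic on $\operatorname{Re}s>0$. So $s\mapsto\E|\eta|^s$ is singular at $s^*$.

By \eqref{eq:factor}, the meromorphic function $\hat\psi/\hat\varphi$ has a pole at $s^*$. Thus $\hat\varphi(s^*)=0$, which means $s^*=\beta$. The pole also gives $\E|\eta|^s\to\infty$ as $s\uparrow\beta$, so $\E|\eta|^\beta=\infty$. This proves the statement on moments. Since $\eta$ is integrable, $\beta>1$, which is (a).
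\end{proof}

The noise in Theorem~\ref{thm:all} has infinite variance. If players overweight extreme events, the true noise can have lighter tails. Consider rank-dependent weighting, as described in \cite[Section 2]{KLB25}, with the weighting function of~\cite{Kar78},
$$
\rho_\gamma(q)=\frac{q^\gamma}{q^\gamma+(1-q)^\gamma},\qquad0<\gamma\le1 .
$$
An outcome $Z$ is then valued at $\E[v(Z')]$, where $\mathbb P[Z'>z]=\rho_\gamma(\mathbb P[Z>z])$.

\begin{cor}\label{cor:weight}
Consider a loss market whose TK players use the weighting $\rho_\gamma$, with $\lambda>1$ and $\gamma<\beta$. There is a symmetric noise, with finite moments of all positive orders below $\beta/\gamma$, such that $\widetilde X^*(\p)=X^*(\p)$ for all $\p\in\mathcal P$.
\end{cor}
\begin{proof}
Let $\ell=\mlo/D$, and define $\eta$ by $\rho_\gamma(\mathbb P[\eta>t])=\mathbb P[\ell\zeta>t]$. It is symmetric because $\rho_\gamma(1-q)=1-\rho_\gamma(q)$. Its tail is of order $t^{-\beta/\gamma}$, so it is integrable. The weighted law of $m+d\eta$ is the law of $m+|d|\ell\zeta$, and Lemma~\ref{lem:mvp} gives $\widetilde J_i=v(\overline J_i)$.
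\end{proof}

For the TK estimates of $\alpha$ and $\lambda$, and $\gamma=0.65$, we get $\beta/\gamma\approx2.44$, so this noise has finite variance.

\subsection{Preservation under Bounded Noise}

We return to unweighted probabilities. Once thin strips around the targets are given up, heavy tails are unnecessary and any amount of loss aversion is enough.

\begin{thm}\label{thm:bounded}
Consider the TK function and any loss market. If $\lambda>1$, then for every $\varepsilon>0$ there is a bounded symmetric noise $\eta$ with a density such that $(v,\eta)$ is $\varepsilon$-preserving. If $\lambda=1$ and $\varepsilon$ is small enough, then $(v,\eta)$ is not $\varepsilon$-preserving for any noise.
\end{thm}
\begin{proof}
Let $\lambda=1$. Choose $\delta>0$ with $[y_i-\delta,y_i+\delta]\subset\mathcal X_i$ for all $i$, and let $\varepsilon\le\delta/(2N)$. An $\varepsilon$-preserving pair preserves the points of $H(0)$ with $\delta/2<|d_1|<\delta$ and $d_j=-d_1/(N-1)$ for $j>1$. By Lemma~\ref{lem:nec}, applied for each sign of $d_1$, and by \eqref{eq:gpsi}, the function $\psi$ is constant on an interval. But $2\varphi'(u)=\alpha(|u-1|^{\alpha-1}-(u+1)^{\alpha-1})>0$ for $0<u\ne1$, so $\psi$ is strictly increasing. This is a contradiction.

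Now let $\lambda>1$. We may assume $\varepsilon<D$. Put $r_1=\varepsilon/\mhi$, $r_2=D/\mlo$, $I=[r_1/2,r_2]$ and
$$
(\mathsf Kh)(r)=\int_0^\infty\varphi(rt)h(t)\dd t .
$$
We seek a compactly supported density $h$ for which $\mathsf Kh$ attains its maximum over $[0,r_2]$ at every point of $[r_1,r_2]$. Note that $\mathsf K$ maps $t^{-1-s}$ to $\hat\varphi(s)r^s$ for $\alpha<\operatorname{Re}s<2$. In particular, $h_0(t)=t^{-1-\beta}$ satisfies $\mathsf Kh_0=0$. We will truncate $h_0$ and correct the error exactly. Write $h^L=h\mathds 1_{[1/L,L]}$.

\textit{Step 1: truncation errors.} Suppose $|h(t)|\le t^{-1-s}$ for some real $s\in(\alpha,2)$. For large $L$, we have $rt\notin[\frac12,2]$ whenever $r\in I$ and $t\notin[1/L,L]$. Differentiating under the integral and using \eqref{eq:phibound},
\begin{equation}\label{eq:tail}
\|\mathsf K(h-h^L)\|_{C^3(I)}+\sup_{[0,r_2]}|\mathsf K(h-h^L)|
\le C\int_{t\notin[1/L,L]}\frac{\min(t^2,t^\alpha)}{t^{1+s}}\dd t .
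\end{equation}
The right side tends to $0$ as $L\to\infty$.

\textit{Step 2: a right inverse of $\mathsf K$.} Fix $s_0\in(\alpha,2)\setminus\{\beta\}$ and let $s=s_0+\ii\tau$. The difference of cotangents in \eqref{eq:Phi} is bounded away from zero on this line, since it has no zero there and $\cot(\pi s/2)\to\mp\ii$ as $\tau\to\pm\infty$. By Stirling's formula, $1/|\hat\varphi(s)|\le C(1+|\tau|)^{1+\alpha}$.

Let $\mathcal F$ be the space of real $C^3$ functions supported in $[r_1/4,2r_2]$. For $f\in\mathcal F$, three integrations by parts give $|\hat f(s)|\le C\|f\|_{C^3}(1+|\tau|)^{-3}$. Since $\alpha<1$, the integral
$$
(\mathsf Rf)(t)=\frac1{2\pi}\int_\R\frac{\hat f(s)}{\hat\varphi(s)}\,t^{-1-s}\dd\tau
$$
converges absolutely. It is real by conjugate symmetry, and $|\mathsf Rf(t)|\le C\|f\|_{C^3}\,t^{-1-s_0}$. Fubini's theorem and Mellin inversion give $\mathsf K\mathsf Rf=f$.

\textit{Step 3: exact correction.} Let $\mathsf E:C^3(I)\to\mathcal F$ be a bounded linear extension operator. By Step 2 and \eqref{eq:tail}, for $L_0$ large enough the operator
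$$
\mathsf Tf=\mathsf K\bigl((\mathsf R\mathsf Ef)^{L_0}\bigr)\big|_I
$$
on $C^3(I)$ is within $1/2$ of the identity in norm, and hence invertible. Put $\mathsf Qf=(\mathsf R\mathsf E\mathsf T^{-1}f)^{L_0}$. Then $\mathsf Qf$ is supported in $[1/L_0,L_0]$, and
$$
\mathsf K\mathsf Qf=f\ \text{ on }I,\qquad\sup|\mathsf Qf|+\sup_{[0,r_2]}|\mathsf K\mathsf Qf|\le C\|f\|_{C^3(I)} .
$$
For a function with $|h(t)|\le Ct^{-1-s}$, where $s\in(\alpha,2)$, and for large $L\ge L_0$, define
$$
[h]_L=h^L+\mathsf Q\bigl(\mathsf K(h-h^L)|_I\bigr).
$$
This function is bounded and supported in $[1/L,L]$, and $\mathsf K[h]_L=\mathsf Kh$ on $I$. By \eqref{eq:tail}, as $L\to\infty$ we have $[h]_L-h^L\to0$ uniformly and $\mathsf K[h]_L\to\mathsf Kh$ uniformly on $[0,r_2]$.

\textit{Step 4: the density.} Take a smooth $\chi$ supported in $[r_1/2,2r_2]$, with $0\le\chi\le1$ and $\chi=1$ on $[r_1,r_2]$. Let $h_1=[\mathsf R\chi]_{L_1}$, with $L_1\ge L_0$ so large that $\mathsf Kh_1\le1/2$ on $[0,r_1/2]$. Next choose $c>0$ with $c|h_1|\le h_0/3$. Finally choose $L\ge L_1$ so large that
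$$
[h_0]_L\ge\tfrac23h_0\ \text{ on }[1/L,L],\qquad\mathsf K[h_0]_L\le c/2\ \text{ on }[0,r_1/2].
$$
The first inequality can be met because the correction is supported in the fixed interval $[1/L_0,L_0]$.

The function $h=[h_0]_L+ch_1$ is bounded, positive on $[1/L,L]$, and zero elsewhere. It satisfies $\mathsf Kh=c\chi$ on $I$ and $\mathsf Kh\le c$ on $[0,r_1/2]$. Let $\eta$ be symmetric, with $|\eta|$ having density $h/\int h$, and put $\psi^*=c/\int h$. Then $\psi\le\psi^*$ on $[0,r_2]$, with equality on $[r_1,r_2]$. Since $\varphi<\lambda$, we have $\psi^*<\lambda$. By symmetry and \eqref{eq:gpsi}, Lemma~\ref{lem:suff} applies with $W(m)=-(\lambda-\psi^*)|m|^\alpha$.
\end{proof}

\section{How the Noise Shapes Market Equilibria}

We take the two consumers of \cite[Section 6]{KLB25}, with $a_i=0.5$, $b_i=10$, $\y=(7,4)$ and $\overline\xi=40$. We choose $\mathcal X_i=[0,11]$ and a common price $p\in[33,50]$. Then
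$$
\overline J_i=10-40y_i+(40-p)x_i-\tfrac18(x_1+x_2-11)^2\le-73 ,
$$
so this is a loss market with $\mlo=73$ and $D=7$. For $|p-40|<11/4$, the EUT equilibria form the segment $x_1+x_2=11-4(p-40)$. Both consumers have the TK function with $\alpha=0.88$ and $\lambda=2.25$.

\medskip
\noindent\textbf{Case 1}. The noise is the one used in \cite{KLB25}: it equals $-30$ with probability $1/4$ and $10$ with probability $3/4$. Thus $|\eta|\ge10$ and $\E|\eta|=15$. The polynomial $c_1(\kappa)=-270-3.5\kappa-0.5\kappa^2$ has no real root. By Proposition~\ref{prop:finite}, almost every point of each segment vanishes.

\medskip
\noindent\textbf{Case 2}. The noise is $10\zeta$. Again $|\eta|\ge10$, and \eqref{eq:moments} gives $\E|\eta|\approx14.7$. Since $10\le73/7$, Theorem~\ref{thm:all} gives $\widetilde X^*(p,p)=X^*(p,p)$ for all $p\in[33,50]$. The fairness criterion and the two coordinator objectives of \cite{KLB25} depend only on prices, strategies and expected outcomes. Hence the selected equilibria, and the optimal tariffs in this price range, are the same as for rational consumers.

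\medskip
The two cases have the same preferences, the same mean charge, and almost the same mean absolute deviation. The fraction of each segment that is preserved is $0$ in the first and $1$ in the second.

\section{Conclusion}

We examined whether the vanishing of expected-utility equilibria extends from concave and convex value functions to S-shaped ones, in markets where expected outcomes are losses. It does for two-valued noise, apart from countably many prices. With four values, the preserved fraction can be arbitrarily close to one. For Tversky--Kahneman players, a suitable noise preserves all equilibria outside arbitrarily thin strips exactly when $\lambda>1$, and preserves all equilibria exactly when $\lambda\cos\pi\alpha<-1$. A vanishing theorem for all S-shaped value functions, or even for the standard one, must therefore restrict the noise. We have not treated players with different value functions, or markets in which expected outcomes change sign.

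\end{document}
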